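# A Short Convergence Proof for the Inexact Logarithmic-Quadratic Proximal Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bnouhachem proved that the logarithmic-quadratic proximal (LQP) method converges under relative errors with square-summable tolerances. His setting is a solvable maximal monotone variational inequality on a polyhedron $\{x: Ax\le b\}$, with $A$ of full column rank and step sizes in a compact subinterval of $(0,\infty)$. We give a shorter, self-contained proof of this theorem. Each LQP step carries an explicit Lagrange multiplier, and one inequality controls both the iterates and the multipliers. No theorem on sums of maximal monotone operators is needed.

**Key words:** Variational inequalities; monotone operators; interior proximal methods; Lagrange multipliers.

**AMS subject classifications:** 90C33, 49J40

## 1 Introduction

Let $T$ be a set-valued monotone operator on $R^n$, let $A$ be a $p\times n$ matrix of rank $n$, and let $C=\{x: Ax\le b\}$ have nonempty interior $\mathrm{int}\,C=\{x:Ax<b\}$. We consider the problem (VI) of finding $x^*\in C$ and $g^*\in T(x^*)$ with

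$$(x-x^*)^Tg^*\ge 0,\qquad \forall x\in C. \tag{1}$$

By the definition of the normal cone $N_C$, the solution set $S$ is the set of zeros of $\Pi=T+N_C$.

Rockafellar [6] showed that the proximal point algorithm tolerates summable errors. Han and He [5] instead bounded the $k$th error by $\eta_k$ times the length of the step, with $\sum\eta_k^2<\infty$. The LQP method of Auslender, Teboulle and Ben-Tiba [1] uses a proximal term that keeps the iterates inside $C$. Other inexact schemes and wider classes of proximal terms are studied in [3, 4, 8].

Bnouhachem [2] proved convergence of the LQP method under a criterion of Han–He type, and his proof is the simplest one known to us for this result. It starts from a scalar inequality of [1], derives two estimates from it, and sums the squared steps. It then identifies the cluster points through the maximality of $T+N_C$. This last step rests on the sum theorem for maximal monotone operators [7, Chapter 12], which is the deepest ingredient of that proof.

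Our proof keeps a term that the scalar inequality discards. This term is a nonnegative multiplier for the constraints $Ax\le b$, and its complementarity gap is exactly the squared step. We obtain a single inequality and use it twice. At a solution, it shows that the distances to that solution converge. At the first iterate, it bounds the multipliers. A convergent subsequence then gives a solution directly. Apart from monotonicity, the only property of $T$ that enters is the closedness of its graph.

Several devices below are borrowed. The treatment of the error term follows [2, 5], and the passage from one cluster point to the whole sequence is classical [6]. Bounding dual quantities by monotonicity at an interior point is also standard; for proximal methods on boxes, see Silva, Eckstein and Humes [9]. Comparing a gap with the squared step is in the spirit of Solodov and Svaiter [10] and Burachik and Svaiter [4]. What we contribute is the shorter argument obtained by making the multiplier explicit.

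## 2 Preliminaries

Write $G(T)=\{(x,g):g\in T(x)\}$. Monotonicity of $T$ means that

$$(x-x')^T(g-g')\ge0,\qquad \forall (x,g),(x',g')\in G(T),$$

and maximality means that no pair can be added to $G(T)$ without destroying this property. The inequality is preserved under limits, so *a maximal monotone operator has a closed graph*.

We shall use the identity

$$2t-s-\frac{s^2}{t}=3(t-s)-\frac{(t-s)^2}{t},\qquad t>0, \tag{2}$$

which is checked by expanding the square.

## 3 The logarithmic-quadratic proximal method

Put $l(x)=b-Ax$, and let $a_i^T$ be the $i$th row of $A$. For $x,y\in\mathrm{int}\,C$, the proximal term used in [2] and its gradient are

$$D(x,y)=\sum_{i=1}^p\Big(l_i(x)^2-l_i(x)l_i(y)+l_i(y)^2\log\frac{l_i(y)}{l_i(x)}\Big),$$

$$\nabla_xD(x,y)=-\sum_{i=1}^p a_i\Big(2l_i(x)-l_i(y)-\frac{l_i(y)^2}{l_i(x)}\Big). \tag{3}$$

**The inexact LQP method**

- **Step 0.** Choose $x^0\in\mathrm{int}\,C$, step sizes $\lambda_k\in[\lambda_L,\lambda_U]\subset(0,\infty)$, and tolerances $\eta_k\ge0$ with $\sum\eta_k^2<\infty$.

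- **Step 1.** For $k=1,2,\dots$, stop if $x^{k-1}\in S$. Otherwise find $x^k\in\mathrm{int}\,C$, $g^k\in T(x^k)$ and $e^k\in R^n$ such that

$$g^k+\lambda_k^{-1}\nabla_xD(x^k,x^{k-1})=e^k,\qquad \|e^k\|\le\eta_k\|A(x^k-x^{k-1})\|. \tag{4}$$

In [2], $T$ is maximal monotone and its domain meets $\mathrm{int}\,C$, in which case Step 1 can be carried out [1]. As in [2], the theorems concern any sequence so generated, and we may take it to be infinite.

Define

$$v^k=A(x^k-x^{k-1}),\qquad w_i^k=\frac{(v_i^k)^2}{l_i(x^k)},\qquad r_k(x)=\|A(x^k-x)\|.$$

Apply (2) in (3) with $t=l_i(x^k)$ and $s=l_i(x^{k-1})$, so that $t-s=-v_i^k$. Then (4) and the definition of $w^k$ give

$$\lambda_k(e^k-g^k)=A^T(3v^k+w^k),\qquad w^k\ge0,\qquad l(x^k)^Tw^k=\|v^k\|^2. \tag{5}$$

For any $(x,g)\in G(T)$, monotonicity and (5) yield

$$\begin{aligned}
2\lambda_k(e^k-g)^T(x^k-x)&\ge 2\lambda_k(e^k-g^k)^T(x^k-x)\\
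&=6(v^k)^TA(x^k-x)+2\big(l(x)-l(x^k)\big)^Tw^k\\
&=3r_k(x)^2-3r_{k-1}(x)^2+\|v^k\|^2+2\,l(x)^Tw^k .
\end{aligned} \tag{6}$$

The last line uses $2(v^k)^TA(x^k-x)=r_k(x)^2-r_{k-1}(x)^2+\|v^k\|^2$. We first apply (6) at a solution.

**Theorem 3.1.** *Suppose that $T$ is monotone, $\mathrm{rank}\,A=n$ and $S\ne\emptyset$, and let $\{x^k\}$ be generated by the inexact LQP method. There is a constant $c_0>0$ such that, for all $x^*\in S$ and $k\ge1$,*

$$(1-c_0\eta_k^2)\,r_k(x^*)^2+\tfrac16\|v^k\|^2\le r_{k-1}(x^*)^2. \tag{7}$$

*Moreover, $\{r_k(x^*)\}$ converges for each $x^*\in S$, the sequence $\{x^k\}$ is bounded, and $x^k-x^{k-1}\to0$.*

**Proof.** Since $A$ has rank $n$, there is $c>0$ with $\lambda_U\|u\|\le c\|Au\|$ for all $u$. Write $r_k=r_k(x^*)$, and take $(x,g)=(x^*,g^*)$ in (6), with $g^*$ as in (1). Both $(g^*)^T(x^k-x^*)$ and $l(x^*)^Tw^k$ are nonnegative, so

$$3r_k^2-3r_{k-1}^2+\|v^k\|^2\le 2\lambda_k(e^k)^T(x^k-x^*)\le 2c\eta_k\|v^k\|r_k\le\tfrac12\|v^k\|^2+2c^2\eta_k^2r_k^2 .$$

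This is (7) with $c_0=2c^2/3$.

Choose $k_0\ge1$ with $c_0\eta_k^2<1$ for $k\ge k_0$. The products $P_k=\prod_{j=k_0}^k(1-c_0\eta_j^2)$ have a positive limit because $\sum\eta_j^2<\infty$. By (7), $P_kr_k^2$ is nonincreasing. Hence $r_k$ converges, and (7) then forces $v^k\to0$. The last two assertions follow from $\mathrm{rank}\,A=n$. ∎

Dividing (7) by $1-c_0\eta_k^2$ for $k\ge k_0$ gives the estimate of [2, Theorem 3.1]. A second application of (6) proves the main theorem, [2, Theorem 3.2].

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, suppose that $G(T)$ is closed, as it is when $T$ is maximal monotone. Then $\{x^k\}$ converges to a point $x^\infty\in S$, that is, $0\in\Pi(x^\infty)$.*

**Proof.** By Theorem 3.1 and (4), $\{x^k\}$ is bounded, $v^k\to0$ and $e^k\to0$. Taking $(x,g)=(x^1,g^1)$ in (6) gives

$$2\,l(x^1)^Tw^k\le 3r_{k-1}(x^1)^2+2\lambda_k(e^k-g^1)^T(x^k-x^1),$$

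and the right side is bounded. Since $w^k\ge0$ and every component of $l(x^1)$ is positive, $\{w^k\}$ is bounded.

As $\lambda_k\ge\lambda_L$, a subsequence of $(x^k,w^k/\lambda_k)$ converges to some $(x^\infty,y)$ with $x^\infty\in C$ and $y\ge0$. Divide the two equations in (5) by $\lambda_k$ and pass to the limit along this subsequence. We obtain

$$g^k\to g^\infty:=-A^Ty,\qquad l(x^\infty)^Ty=0 .$$

The graph is closed, so $g^\infty\in T(x^\infty)$. For every $x\in C$,

$$(x-x^\infty)^Tg^\infty=\big(l(x)-l(x^\infty)\big)^Ty=l(x)^Ty\ge0 .$$

Thus $x^\infty\in S$. By Theorem 3.1, $r_k(x^\infty)$ converges, and its limit along the subsequence is $0$. Since $A$ has rank $n$, we conclude that $x^k\to x^\infty$. ∎

## 4 Concluding remarks

Both theorems of [2] follow from the identity (2) and two substitutions in (6). The scalar inequality, the summation of the steps and the sum theorem are no longer needed. The proof also gives a little more: it produces a Lagrange multiplier $y$ for the limit, and it covers monotone operators with closed graph that are not maximal, provided the iterates exist.

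The term $D$ is the case $\nu=2$, $\mu=1$ of the family built from

$$\frac\nu2(t-s)^2+\mu\Big(s^2\log\frac st+ts-s^2\Big),\qquad \nu>\mu>0 .$$

The derivative of this expression in $t$ is $(\nu+\mu)(t-s)-\mu(t-s)^2/t$. For general parameters, $3v^k+w^k$ in (5) therefore becomes $(\nu+\mu)v^k+\mu w^k$, and the last line of (6) becomes

$$(\nu+\mu)\big(r_k(x)^2-r_{k-1}(x)^2\big)+(\nu-\mu)\|v^k\|^2+2\mu\,l(x)^Tw^k .$$

Both proofs then apply with $c_0=2c^2/(\nu^2-\mu^2)$, with $(\nu-\mu)/(2\nu+2\mu)$ in place of $1/6$, and with multipliers $\mu w^k/\lambda_k$.
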